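# Convergence Rates of Combined Global and Local Search for Continuous Objectives with Unknown Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for expected improvement (EI) usually require the objective to be as smooth as the Gaussian process model that guides the search. For the Gaussian correlation this means analytic, and on less regular objectives EI can miss the optimum. The Combined Global and Local search for Optimization (CGLO) algorithm of Meng, Wang and Ng has a convergence theorem that gives no rate and assumes known noise variances. We prove an almost sure rate, with estimated variances, for every continuous objective. We consider the implementation that maximizes the local criterion over random candidate sets, whose size we let grow sublinearly. No exploration steps are added. With $N$ design points and at least $\kappa_N$ replications at each, the error is at most $\omega(N^{-\rho}\log^C N)+C\sqrt{\log N/\kappa_N}$, where $\omega$ is the modulus of continuity at a minimizer and $\rho>0$ is explicit. The second term is sharp for polynomial schedules. For correctly specified models we obtain a faster rate and, after one extra stage, a central limit theorem for the optimal value.

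**Keywords:** simulation optimization; Gaussian process; expected improvement; convergence rate

## 1. Introduction

Optimization with Gaussian process (GP) models addresses problems of the form

$$f^*=\min_{x\in\mathbb X}f(x),\qquad f(x)=\mathbb E[y(x)],\tag{1}$$

where $\mathbb X\subset\mathbb R^d$ is compact and $y(x)$ is the output of a stochastic simulation. A model is fitted to past outputs, and a criterion such as EI (Jones et al. 1998) chooses the next input. Meng et al. (2022) designed CGLO for responses that are multimodal and vary sharply over the design space. Their Theorem 1 states that the best sample mean converges to $f^*$ almost surely when the noise variances are known. It gives no rate.

Sharper results are available when the model is correctly specified. For noise-free objectives in the reproducing kernel Hilbert space (RKHS) of the model, Vazquez and Bect (2010) proved convergence of EI and Bull (2011) proved rates. Vazquez and Petit have since obtained the optimal rate for Matérn kernels (see H. Wang et al. 2026). For noisy objectives drawn from the GP prior, J. Wang et al. (2025) bound the regret of EI. Closest to our setting, S. Wang et al. (2026) allow unknown heteroscedastic variances. Their EI method has error $\tilde O(T^{-1/2})$ after $T$ replications for objectives in the Gaussian RKHS. Kim et al. (2025) analyze random candidate sets for two other criteria, also under an RKHS assumption.

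Much less is known outside the RKHS. Locatelli (1997) treats the Wiener process in one dimension, and Wynne et al. (2021) treat kernels of finite smoothness with a modified selection rule. The Gaussian correlation, on which CGLO is built, is a particularly hard case. Its RKHS contains only entire functions, and its predictive variance can collapse in areas that are never sampled (Yarotsky 2013, Karvonen and Oates 2026). The usual argument that an empty ball retains its variance therefore fails. Yarotsky (2013) even constructs a $C^\infty$ objective on which exactly maximized, noise-free EI with this correlation misses the optimum.

We show that CGLO with random candidate sets avoids this failure on every continuous objective. The paper makes three contributions.

1. We prove that, for any bounded objective, the design fills the space at a polynomial rate and every region receives a fixed share of the points.
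2. We strengthen the convergence theorem of Meng et al. (2022) to an explicit rate for both the reported value and the reported solution, and we remove the assumption of known variances. To our knowledge, this is the first rate on Hölder classes for an EI method with a fixed Gaussian correlation and no forced exploration.
3. We show that the noise term is sharp, and we obtain stronger conclusions when the model is correctly specified.

Section 2 outlines the argument. Sections 3 and 4 recall the model and the algorithm, Section 5 states the results, and Section 6 concludes. The proofs are in the appendices.

## 2. Overview of the Analysis

Consider the set on which the current model predicts an improvement. It contains no design point, and it is close to a sublevel set of low complexity. A candidate set of sublinear size can therefore rarely hit it. When the selected point predicts no improvement, EI behaves like maximization of the predictive variance, up to a loss that is negligible for the Gaussian correlation.

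The product of successive predictive variances is a determinant, so the design nearly maximizes the determinant of its correlation matrix. A ball containing too few points would make this determinant much smaller. This comparison replaces the unavailable lower bound on the variance in an empty ball.

Two ideas are borrowed. Determinant comparisons are standard for greedy approximation (DeVore et al. 2013) and for the equidistribution of polynomial Leja and Fekete points (Berman et al. 2011, Bloom et al. 2012, Kenne 2023). Our count of improvement steps adapts an argument from smoothed online learning (Block et al. 2024).

## 3. The AGLGP Model

The design space is the union of $K\ge2$ compact convex regions $D_1,\dots,D_K$ with nonempty, disjoint interiors. Each design point is assigned to one region. The $r$th replication at the $i$th point $x$ of $D_k$ returns $f(x)+\sigma_\epsilon(x)Z_{k,i,r}$, where the $Z_{k,i,r}$ are independent standard normal variables. We call $(Z_{k,i,r})_{r\geq1}$ the *stream* of that point. A point $x_j$ with $M_j$ replications has sample mean $\bar y_j$ and sample variance $\hat\sigma_j^2$. Put $v_j=\hat\sigma_j^2/M_j$.

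Let $k_\theta(x,x')=\exp(-\sum_l\theta_l(x_l-x_l')^2)$, and let $H_\theta$ be its RKHS on $\mathbb R^d$, with norm $\|\cdot\|_\theta$. We write the two-stage additive global and local GP (AGLGP) model of Meng et al. (2022) in its equivalent least squares form.

Let $\mathcal Z$ be the set of inducing points. Let $\Lambda(x)$ be the variance at $x$ of a GP with covariance $\sigma^2k_\theta$, given its values on $\mathcal Z$. The global predictor $g\in\mu+\operatorname{span}\{k_\theta(\cdot,z):z\in\mathcal Z\}$ minimizes

$$\sum_j\frac{(\bar y_j-g(x_j))^2}{\Lambda(x_j)+v_j}+\sigma^{-2}\|g-\mu\|_\theta^2.\tag{2}$$

Its predictive variance satisfies $\Lambda\le\hat s_g^2\le\sigma^2$. On $D_k$ the overall predictor is $\hat y=g+u$, where $u\in H_{\alpha_k}$ minimizes

$$\sum_{x_j\in D_k}\frac{(\bar y_j-g(x_j)-u(x_j))^2}{v_j}+\tau_k^{-2}\|u\|_{\alpha_k}^2.\tag{3}$$

The model requires $\theta\le\alpha_k$ componentwise. The local search uses the noise-free standard deviation $\tau_ks(x)$, where

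$$s(x)=\sup\{\phi(x):\|\phi\|_{\alpha_k}\le1,\ \phi=0\text{ at the design points of }D_k\}.$$

## 4. The CGLO Algorithm

Fix an initial design of distinct points that meets every region, with at least $r_{\min}\ge2$ replications per point. Write $[\,\cdot\,]$ for truncation to a fixed interval $[\underline M,\overline M]$ containing the range of $f$. Let $Z$ be standard normal. Each iteration has three steps.

### 4.1 Global Search Step

Choose $x_g$ from a fixed finite set $\mathbb X_G$ to maximize

$$gEI(x)=\frac{\mathbb E\big(\min_{z\in\mathcal Z}[g(z)]-[g(x)]+\hat s_g(x)Z\big)_+}{1+e^{n_a(x)/v-5}}.\tag{4}$$

Here $v>0$ is fixed, and the truncation applies to both global predictions. The count $n_a(x)$ includes the design points in the region of $x$ that are closer to $x$ than the smallest distance between inducing points. The region $D_k$ containing $x_g$ becomes the promising region.

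### 4.2 Local Search Step

The $i$th point of $D_k$ maximizes

$$mEI(x)=\mathbb E\big(\tau_ks(x)Z-\Delta(x)\big)_+,\qquad\Delta(x)=[\hat y(x)]-y_{\min},\tag{5}$$

over a fresh random set $\mathcal C_{k,i}\subset D_k$. It receives $r_{\min}$ replications, and the model is updated.

We take $y_{\min}$, the prediction at the best sampled point, to be $\min_{x_j\in D_k}\hat y(x_j)$. This is the reading under which $mEI$ vanishes at sampled points, as Meng et al. (2022) intend. The step repeats until $gEI(x_g)$ no longer exceeds the largest value of $gEI$ at the points of $\mathbb X_G$ in other regions.

### 4.3 Allocation Step

Let $N_t$ be the number of design points after iteration $t$. Every point is brought up to at least $\kappa_{N_t}$ replications. Then at most $B_0$ further replications are distributed in the promising region, for a constant $B_0$. Meng et al. (2022) use optimal computing budget allocation here, and any rule will do.

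**Assumption 1.** The integers $\kappa_N$ are nondecreasing, grow at most polynomially, and satisfy $\kappa_N/\log N\to\infty$.

The last condition follows from the summability condition of Meng et al. (2022), and their schedule $\kappa_N=\lceil0.1N\rceil$ is covered. The budget used after iteration $t$ is $T_t\asymp N_t\kappa_{N_t}$. The algorithm reports the smallest sample mean $\bar y_t^*$ and its location $\hat x_t$.

## 5. Convergence Rate of the CGLO Algorithm

**Assumption 2.**

(a) The objective $f$ is bounded and measurable and has a minimizer $x^*$. The unknown function $\sigma_\epsilon$ is measurable and lies between two positive constants.

(b) The positive vectors $\alpha_k$ are fixed. The parameters $\mu,\log\sigma,\log\tau_k,\log\theta$ may be re-estimated by any rule, within fixed bounded sets.

(c) The inducing points, at least two in number, may be reselected in $\mathbb X$ by any rule. For some $\delta_0>0$ they remain $\delta_0$ apart, and each region contains a point of $\mathbb X_G$ at distance at least $\delta_0$ from them.

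Below, $c$ and $C$ are positive nonrandom constants that may change from line to line. "Eventually" means almost surely for all sufficiently large values of the index. Let $\nu_k$ be the uniform probability measure on $D_k$.

**Assumption 3.** The sets $\mathcal C_{k,i}$ are nonempty and independent of each other and of all other random inputs. For some $0<a<1$, we have $|\mathcal C_{k,i}|\le Ci^a$ and, for every Borel set $U\subset D_k$,

$$\mathbb E|\mathcal C_{k,i}\cap U|\le Ci^a\nu_k(U),\qquad\mathbb P(\mathcal C_{k,i}\cap U=\emptyset)\le\frac1{1+ci^a\nu_k(U)}.$$

This holds for a Latin hypercube sample of size $m\asymp i^a$, $m\ge2$, on a box containing $D_k$, restricted to $D_k$ and redrawn if empty. Indeed, two points of such a sample have joint density at most $(m/(m-1))^d$ relative to the uniform law. The number of points in $U$ thus has variance at most a constant times its mean, and the second moment inequality applies.

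Define

$$\rho=\frac1{d+1}\min\Big\{\frac a{2d},\frac{1-a}2\Big\}.$$

The choice $a=d/(d+1)$ gives $\rho=1/(2(d+1)^2)$.

The proof has three steps. Lemma 1 shows that large predictive variances force a design to fill its region. Lemma 2 applies this to the local search, and Lemma 3 shows that the global search neglects no region.

Fix a region $D=D_k$ and write $\nu=\nu_k$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $k_{\alpha_k}$ on $L^2(\nu)$. For a sequence $x_1,x_2,\dots$ in $D$, let $s_i$ be the function $s$ computed from $x_1,\dots,x_{i-1}$.

**Lemma 1.** *Let $n$ be large, let $x_1,\dots,x_n\in D$ be distinct, and let $n^{-1/d}\le\eta\le1$. Suppose that a set $G$ of at least $(1-\eta)n$ indices satisfies*

$$\prod_{i\in G}\frac{s_i(x_i)^2}{\lambda_i}\ge\exp(-\eta n^{1+1/d}).$$

*Then every ball $B(z,h)$ with $z\in D$ and $C\eta^{1/(d+1)}\log n\le h\le1$ contains at least $cn(h/\log(2/h))^d$ of the points.*

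Let $E_n$ be the event that $D$ receives an $n$th point and that the whole design then has at most $n^2$ points.

**Lemma 2.** *Under Assumptions 1–3, the following holds eventually. If $E_n$ occurs, every ball $B(z,h)$ with $z\in D$ and $n^{-\rho}\log^Cn\le h\le1$ contains at least $cn(h/\log(2/h))^d$ of the first $n$ points of $D$.*

**Lemma 3.** *Under Assumptions 1–3, eventually every region holds at least $cN$ of the first $N$ design points. In particular, every Local Search Step terminates.*

Let $D^*$ be a region containing $x^*$, and define

$$\omega(h)=\sup\{f(x)-f^*:x\in D^*,\ |x-x^*|\le h\},\qquad e_t=|\bar y_t^*-f^*|+f(\hat x_t)-f^*.$$

**Theorem 1.** *Under Assumptions 1–3, eventually*

$$e_t\le2\,\omega\big(N_t^{-\rho}\log^CN_t\big)+C\sqrt{\frac{\log N_t}{\kappa_{N_t}}}.\tag{6}$$

*Hence $\bar y_t^*\to f^*$ and $f(\hat x_t)\to f^*$ almost surely whenever $f$ is continuous at $x^*$. If $\omega(h)\le Ch^q$ and $\kappa_N\asymp N^b$ with $q,b>0$, then almost surely*

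$$e_t=\tilde O\big(T_t^{-\min\{q\rho,\,b/2\}/(1+b)}\big).$$

Here $\tilde O$ hides logarithmic factors. The algorithm does not need to know $q$ or $\omega$. Some regularity at $x^*$ is necessary, although Meng et al. (2022) assume only boundedness. If $f=-\mathbf 1_{\{x^*\}}$ and $x^*$ is not an initial point, then $x^*$ is almost surely never sampled.

The second term of (6) cannot be improved.

**Proposition 1.** *Under Assumptions 1–3, if $f$ is constant and $\kappa_N\asymp N^b$ with $b>0$, then eventually $\bar y_t^*\le f^*-c\sqrt{\log N_t/\kappa_{N_t}}$.*

Thus, for $b<2q\rho$, the worst almost sure error among objectives with $\omega(h)=O(h^q)$ has exact order $T_t^{-b/(2+2b)}\sqrt{\log T_t}$.

When the model is correctly specified, the same algorithm does better.

**Theorem 2.** *Let Assumptions 1–3 hold, with $r_{\min}\ge4$ and $\kappa_N\asymp N^b$, $b>0$. Let $f$ be Lipschitz on $\mathbb X$. Call $D_k$ well specified if $f$ agrees on $D_k$ with a constant plus an element of $H_{\alpha_k}$.*

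*(a) If $D^*$ is well specified, then eventually*

$$e_t\le2\,\omega\big(N_t^{-(1+a)/d}\log^CN_t\big)+\kappa_{N_t}^{-1/2}\log^CN_t.$$

*(b) Suppose that all regions are well specified, $f(x)-f^*\ge c|x-x^*|^2$, and $b>1$. Given a budget $T$, stop CGLO after $\lfloor T/\log T\rfloor$ replications. Spend the remainder at a minimizer of the predictor from the last completed iteration. The mean $\tilde y$ and standard deviation $\tilde\sigma$ of these new replications satisfy*

$$\sqrt T\,(\tilde y-f^*)/\tilde\sigma\Rightarrow\mathcal N(0,1).$$

For example, take $\kappa_N=\lceil0.1N\rceil$, $d\le4$ and $x^*$ interior to $D^*$. Part (a) gives $e_t=\tilde O(T_t^{-1/4})$, and Proposition 1 shows that this exponent is sharp. Part (b) uses a two-stage design in the spirit of Belitser et al. (2012). If $\sigma_\epsilon$ is continuous, its asymptotic variance is the one obtained by spending the whole budget at $x^*$.

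## 6. Conclusion

CGLO with random candidate sets converges at an explicit rate for every continuous objective, even though its model assumes analyticity and its noise variances are estimated.

The results have limits. We fix the local correlation parameters, keep the inducing points separated, bound the noise away from zero, and assume exact arithmetic. We do not cover exact maximization of $mEI$, for which Yarotsky's example suggests different behavior. We also do not claim that $\rho$ is optimal, since a uniform grid has exponent $1/d$. Closing this gap and allowing the local correlations to be re-estimated are natural next problems.

## Appendix A. Preliminaries

Fix $D=D_k$ and rescale the coordinates so that $k:=k_{\alpha_k}$ equals $e^{-|x-x'|^2/2}$. This affects only constants. Write $H$ and $\|\cdot\|$ for its RKHS and norm, and $\|\cdot\|_U$ for the supremum norm on a set $U$. Comparing Fourier transforms and using $\theta\le\alpha_k$ gives $\|\cdot\|\le C\|\cdot\|_\theta$.

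### A.1 Polynomials

Let $p$ have degree at most $L$. The Remez inequality of Brudnyi and Ganzburg (1973) states that, if $U\subset D$ and $\nu(U)=1-t>0$, then

$$\|p\|_D\le\Big(\frac{1+t^{1/(2d)}}{1-t^{1/(2d)}}\Big)^L\|p\|_U.\tag{7}$$

The factor is always at most $(C/\nu(U))^L$. For $t\le1/2$ it is at most $\exp(CLt^{1/(2d)})$.

Markov's inequality for convex bodies (Wilhelmsen 1974) states that $\|\nabla p\|_D\le CL^2\|p\|_D$. Convexity gives $\nu(B(z,h))\ge ch^d$ for $z\in D$ and $h\le1$. Together these imply, for $L\ge1$,

$$\|p\|_D^2\le CL^{2d}\int p^2\,d\nu.\tag{8}$$

### A.2 The Gaussian RKHS

Let $w(x)=e^{-|x|^2/2}$. The functions $w(x)x^\beta/\sqrt{\beta!}$ form an orthonormal basis of $H$. By Cauchy–Schwarz, each $\phi\in H$ is entire and is bounded by $C\|\phi\|$ on any fixed bounded subset of $\mathbb C^d$. Truncating its expansion at a large degree $L$ gives a function $wp$ with

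$$\|\phi-wp\|_D+\|\nabla(\phi-wp)\|_D\le L^{-L/3}\|\phi\|.\tag{9}$$

The coefficients of $p$ are at most $\|\phi\|$ in absolute value.

Conversely, $D$ contains a cube, so any $p$ of degree at most $L$ has coefficients bounded by $C^L\|p\|_D$. With (8), this gives, for large $L$,

$$\|wp\|^2\le L^{2L}\int(wp)^2\,d\nu.\tag{10}$$

Define $S$ on $H$ by $\langle S\phi,\phi\rangle=\int\phi^2d\nu$. It has trace one and eigenvalues $\lambda_j$. The polynomials of degree at most $L$ form a space of dimension $\binom{L+d}d$. Hence (9), (10) and the min–max principle give, for large $n$,

$$e^{-Cn^{1/d}\log n}\le\lambda_n\le e^{-cn^{1/d}\log n},\qquad\sum_{j>n}\lambda_j\le Cn\lambda_n.\tag{11}$$

For the last bound, use monotonicity up to a large constant multiple of $n$, and the first two bounds beyond it.

Finally, take $L=\lceil Cn^{1/d}\rceil$ in (9), with $C$ so large that $L^{-L/3}\le\sqrt{\lambda_n}$. Then (8) gives, for large $n$ and all $\phi\in H$,

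$$\|\phi\|_D^2\le n^3\langle(S+\lambda_nI)\phi,\phi\rangle.\tag{12}$$

### A.3 The fitted model

While there are at most $N$ design points, each has at most $N^C$ replications. The sample variance of $r\geq2$ standard normal variables is below $\epsilon$ with probability at most $\sqrt{r\epsilon}$. Combine this with normal tail bounds, a union bound over streams and sample sizes, and the Borel–Cantelli lemma. Eventually, at every moment with at most $N$ points,

$$|\bar y_j-f(x_j)|\le C\sqrt{\frac{\log N}{M_j}},\qquad N^{-C}\le v_j\le\frac{C\log N}{M_j}.\tag{13}$$

Comparing (2) with its value at $g=\mu$, and (3) with its value at $u=0$, then gives

$$\|g-\mu\|_\theta+\|\hat y-\mu\|\le N^C.\tag{14}$$

By Assumption 2(c), the number of inducing points is bounded. By compactness, their correlation matrix has eigenvalues bounded away from zero. Also,

$$\Lambda(x)\ge c\operatorname{dist}(x,\mathcal Z)^2,\qquad x\in\mathbb X.\tag{15}$$

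To see this, let $z_1$ be the inducing point nearest to $x\notin\mathcal Z$, and let $e$ be the unit vector from $z_1$ to $x$. The function $k_\theta(\cdot,x)\langle\cdot-z_1,e\rangle\prod_{z\in\mathcal Z\setminus\{z_1\}}|\cdot-z|^2$ vanishes on $\mathcal Z$ and has bounded norm. Its value at $x$ is at least $c|x-z_1|$.

## Appendix B. Proof of Lemma 1

**Functions concentrated in the ball.** Put $L=\lfloor c_0n^{1/d}\rfloor$. By (10) and (11), we can choose $c_0$ so small that

$$\lambda_n\|wp\|^2\le e^{-L}\langle S(wp),wp\rangle\qquad\text{whenever }\deg p\le3L.\tag{16}$$

The conditions on $h$ and $\eta$ give $hL\ge cn^{1/(d+1)}$ and $\log(2/h)\le C\log n$.

Let $\mathsf T_L$ be the Chebyshev polynomial, let $R_0=1+\operatorname{diam}D$, and set

$$\chi(x)=\mathsf T_L\big(1+(h^2-|x-z|^2)/R_0^2\big).$$

Then $|\chi|\le1$ on $D\setminus B(z,h)$, and $\chi\ge\frac12e^{c_1hL}$ on $B(z,h/2)$.

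Let $\ell=\lfloor c_2hL/\log(2/h)\rfloor$. For small $c_2$ we have $\ell\le L$, and (7) gives $\|p\|_D\le e^{c_1hL/2}\|p\|_{D\cap B(z,h/2)}$ for $\deg p\le\ell$. The space $W=\{w\chi p:\deg p\le\ell\}$ therefore satisfies

$$\dim W\ge cn\Big(\frac h{\log(2/h)}\Big)^d,\qquad\|\phi\|_{D\setminus B(z,h)}\le Ce^{-c_1hL/2}\|\phi\|_D\quad(\phi\in W).\tag{17}$$

Suppose that $B(z,h)$ contains fewer than $\frac12\dim W$ of the points. The functions in $W$ that vanish at these points form a subspace $W'$ of dimension $r\ge\frac12\dim W$. We derive a contradiction.

**The determinant comparison.** Define

$$Q=S+\lambda_nI,\qquad S'=n^{-4}\sum_{i\in G}k(\cdot,x_i)\otimes k(\cdot,x_i).$$

By (12), $S'\preceq Q$. By (12), (16) and (17),

$$\langle(S'+\lambda_nI)\phi,\phi\rangle\le e^{-chL}\langle Q\phi,\phi\rangle\qquad(\phi\in W').\tag{18}$$

The positive operator $R=Q^{-1/2}(S'+\lambda_nI)Q^{-1/2}$ differs from $I$ by a trace class operator. It is bounded above by $I+Q^{-1/2}S'Q^{-1/2}$. Thus at most $n$ of its eigenvalues exceed one, and none exceeds two. By (18), at least $r$ of them are at most $e^{-chL}$. Multiplicativity of Fredholm determinants gives

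$$\frac{\det(I+S'/\lambda_n)}{\det(I+S/\lambda_n)}=\det R\le2^ne^{-chLr}.$$

By (11), $\det(I+S/\lambda_n)\le C^n\prod_{j\le n}(\lambda_j/\lambda_n)$.

Let $\mathbf K_G=(k(x_i,x_j))_{i,j\in G}$. Its eigenvalues are the nonzero eigenvalues of $n^4S'$, so

$$\det\mathbf K_G\le n^{4n}\lambda_n^{|G|}\det(I+S'/\lambda_n)\le n^{5n}e^{-chLr}\lambda_n^{-\eta n}\prod_{j\le n}\lambda_j.$$

On the other hand, $\det\mathbf K_G$ is the product of the successive conditional variances along $G$. Omitting the points outside $G$ can only increase these variances. Since $\lambda_j\le1$,

$$\det\mathbf K_G\ge\prod_{i\in G}s_i(x_i)^2\ge e^{-\eta n^{1+1/d}}\prod_{j\le n}\lambda_j.$$

These two bounds, (11) and $\eta\ge n^{-1/d}$ imply $hLr\le C\eta n^{1+1/d}\log n$. By (17), $h^{d+1}\le C\eta\log^{d+1}n$. This is a contradiction when the constant in the lemma is large enough. ∎

## Appendix C. Proof of Lemma 2

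Step $i$ is the selection of the $i$th point $x_i$ of $D$. It uses the predictor $\hat y_i$, the incumbent $y_{\min,i}$ and the candidate set $\mathcal C_i$. Let $\mathcal G_i$ be the history just before $\mathcal C_i$ is drawn.

For $i\le n$, Assumption 3 shows that $x_i$ has a conditional density $\pi_i\le m:=Cn^a$ with respect to $\nu$. Initial points, and steps that never occur, are given $\pi_i=0$ and are omitted from sums over steps. On $E_n$ we use (13) and (14) with $N=n^2$.

If $X_i\in[0,1]$ is $\mathcal G_{i+1}$-measurable, then with probability at least $1-n^{-2}$,

$$\sum_{i\le n}X_i\le2\sum_{i\le n}\mathbb E(X_i\mid\mathcal G_i)+2\log n.\tag{19}$$

This follows from $\mathbb E(e^{X_i}\mid\mathcal G_i)\le e^{2\mathbb E(X_i\mid\mathcal G_i)}$ and Markov's inequality. All failure probabilities below are summable in $n$.

### C.1 The predictor is not almost constant

We claim that there are constants $i_0$ and $A$ such that, eventually on $E_n$,

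$$\inf_{y_0\in\mathbb R}\|\hat y_i-y_0\|_D>\zeta:=n^{-A}\qquad(i_0<i\le n).\tag{20}$$

In this subsection, no constant $C$ depends on $A$.

The normal equations of (3) are $u=\tau_k^2\sum_{j<i}v_j^{-1}(\bar y_j-\hat y_i(x_j))k(\cdot,x_j)$. If (20) fails at some $y_0$, they imply

$$\Big\|\sum_{j<i}\frac{\bar y_j-y_0}{v_j}k(\cdot,x_j)-\frac{y_0-g}{\tau_k^2}\Big\|_D\le n^C\zeta.\tag{21}$$

The triple $(y_0,\tau_k,g)$ is described by a bounded number $P$ of real parameters, including the inducing points and their coefficients. By Appendix A.3, these parameters and the derivatives with respect to them in (21) are bounded by $n^C$. Rounding them to multiples of $\zeta$ therefore preserves (21), with a larger $C$. There are at most $(n^C/\zeta)^P$ rounded vectors.

Set $J=P+1$ and $\mathcal I=\{i-J,\dots,i-1\}$. Choose $i_0$ so that $\mathcal I$ contains no initial point. Except with probability $Cmn^{-3}$, each selected point among the first $n$ is at least $n^{-5}$ from all earlier points. For points separated in this way,

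$$\Big\|\sum_{j\in\mathcal I}b_jk(\cdot,x_j)\Big\|_D\ge n^{-C}\max_j|b_j|.\tag{22}$$

Indeed, the $L^2(\nu)$ Gram determinant of these $J$ functions is real analytic in the points and vanishes exactly when two coincide. By the Łojasiewicz inequality, on $D^J$ it is at least a constant times a power of the distance to its zero set. The Gram entries are bounded, so (22) follows.

Now condition on all random inputs except the streams of the points indexed by $\mathcal I$. This fixes all candidate sets and the run up to step $i-J$. Call the locations $(x_j)_{j\in\mathcal I}$ and the counts $(M_j)_{j<i}$ at step $i$ a *configuration*. On $E_n$, the configuration belongs to a list of size $n^C$ that is fixed by the conditioning, for two reasons.

- Each $x_j$ belongs to $\mathcal C_j$.
- Between steps $i-J$ and $i$, the counts in $D$ change through $J$ insertions, at most $JB_0$ single increments, and operations $M\mapsto\max\{M,\kappa_{N'}\}$ with $N'\le n^2$. Consecutive operations of the last kind merge into one.

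Fix a separated configuration and a rounded parameter vector, and compute $\bar y_j,v_j$ from the streams using this configuration. The terms of (21) with $j\notin\mathcal I$ are then fixed. Normal sample means and sample variances are independent. Given also $(\hat\sigma_j^2)_{j\in\mathcal I}$, the coefficients $b_j=(\bar y_j-y_0)/v_j$, $j\in\mathcal I$, are therefore independent normal variables with densities at most $C\hat\sigma_j^2$.

By (22), inequality (21) confines these coefficients to a cube of side $n^C\zeta$. After averaging over the sample variances, its probability is at most $(n^C\zeta)^J$. A union bound over $i$, configurations and rounded vectors gives $n^C\zeta^{J-P}=n^{C-A}$. Taking $A$ large proves (20).

### C.2 Few steps exploit the predictor

Call step $i$ *regular* if $\|\hat y_i-\mu\|\le n^C$, with the constant supplied by (14), and the inequality in (20) holds. Regularity is $\mathcal G_i$-measurable. Eventually on $E_n$, all but boundedly many steps $i\le n$ are regular.

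Put $\gamma=\exp(-\log^3n)$. Call a regular step *exploitative* if $\hat y_i(x_i)\le y_{\min,i}+\gamma$. We show that eventually

$$\#\{i\le n:\text{step }i\text{ is exploitative}\}\le n^{(1+a)/2}\log^Cn.\tag{23}$$

Let $\psi_i=\hat y_i-y_{\min,i}$. We treat the sets $\{|\psi_i|\le\gamma\}$ and $\{\psi_i<-\gamma\}$ separately.

**The first set.** We use Cartan's minimum modulus theorem (Levin 1996, Lecture 11). Suppose that $\varphi$ is analytic and bounded by $M$ on $|t|\le2eR_0$, with $|\varphi(0)|=1$. For small $\epsilon>0$, the theorem gives $\log|\varphi(t)|\ge-\log(C/\epsilon)\log M$ on $|t|\le R_0$, outside discs whose radii sum to at most $\epsilon R_0$.

At a regular step, choose $x_0\in D$ with $|\psi_i(x_0)|\ge n^{-A}$. Apply the theorem to $\psi_i/\psi_i(x_0)$ on each line through $x_0$, with $M=n^C$ and $\epsilon=1/n$. On the part of that line in $D$, we get $|\psi_i|\ge e^{-C\log^2n}>\gamma$ outside a set of length $C/n$. Polar coordinates give $\nu\{|\psi_i|\le\gamma\}\le C/n$. The conditional probabilities of landing in these sets thus sum to at most $Cm$.

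**The second set.** Let $\mathcal U$ be the family of sets $\{x\in D:wp(x)<y\}$, where $\deg p\le\lceil\log^3n\rceil$, and where $y$ and the coefficients of $p$ are multiples of $e^{-\log^4n}$ bounded by $n^C$. Then

$$V:=\log(n^2|\mathcal U|)\le\log^Cn.$$

At a regular step, (9) and rounding give such a function $wp-y$ within $\gamma/4$ of $\psi_i+\gamma/2$ on $D$. Hence some $U_i\in\mathcal U$ satisfies

$$\{\psi_i<-\gamma\}\subset U_i\subset\{\psi_i<0\}.$$

By the definition of $y_{\min,i}$, the set $U_i$ contains none of $x_1,\dots,x_{i-1}$.

Put $\Pi_i=\sum_{j<i}\pi_j$. For a fixed $U$, the process

$$\mathbf 1\{x_j\notin U\text{ for all }j<i\}\exp\Big(\int_U\Pi_i\,d\nu\Big)$$

is a nonnegative supermartingale, because $(1-p)e^p\le1$. The maximal inequality and a union bound over $\mathcal U$ show that, with probability at least $1-n^{-2}$, we have $\int_{U_i}\Pi_i\,d\nu\le V$ at all regular steps.

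For $\xi>0$, we have $\sum_i\pi_i\mathbf 1\{\Pi_i\le\xi\}\le\xi+m$ pointwise. On $\{\Pi_i>\xi\}$ we have $\pi_i\le m\Pi_i/\xi$. Therefore

$$\sum_{i\text{ regular}}\int_{U_i}\pi_i\,d\nu\le\xi+m+\frac{nmV}\xi.$$

Take $\xi=\sqrt{nm}$, add the contribution of the first set, and apply (19). This proves (23).

### C.3 Some candidate has a large variance

Choose a unit vector $\phi_i$ in the span of the first $i$ eigenvectors of $S$ that vanishes at $x_1,\dots,x_{i-1}$. Then $s_i\ge|\phi_i|$ and $\|\phi_i\|_D\ge\sqrt{\lambda_i}$.

Let $wp_i$ be its truncation at degree $L=\lceil Cn^{1/d}\rceil$. By (9) and (11), we can choose $C$ so that $\|\phi_i-wp_i\|_D\le L^{-L/6}\sqrt{\lambda_n}$. In particular, $\|p_i\|_D\ge\frac12\sqrt{\lambda_i}$. Define

$$\Theta_i=\nu\{x:|p_i(x)|>\|p_i\|_{\mathcal C_i}\}.$$

If $\Theta_i\le1/2$, apply (7) on the complement of this set. Since $L^{-L/6}=o(e^{-CL})$, we obtain

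$$\max_{\mathcal C_i}s_i\ge c\exp\big(-CL\Theta_i^{1/(2d)}\big)\sqrt{\lambda_i}.\tag{24}$$

For $0<t<1$, let $y$ be the smallest level with $\nu\{|p_i|>y\}\le t$. The set $\{|p_i|\ge y\}$ is $\mathcal G_i$-measurable and has measure at least $t$. If $\Theta_i>t$, then $\mathcal C_i$ misses it. Assumption 3 thus gives $\mathbb P(\Theta_i>t\mid\mathcal G_i)\le C/(i^at)$. Integration gives $\mathbb E(\Theta_i^{1/(2d)}\mid\mathcal G_i)\le Ci^{-a/(2d)}$. By (19), eventually

$$\sum_{i\le n}\Theta_i^{1/(2d)}\le Cn^{1-a/(2d)}.\tag{25}$$

### C.4 The selected point has a large variance

Let $G$ consist of the regular, nonexploitative steps with $\Theta_i\le1/2$. For $i\in G$, let $x'$ maximize $s_i$ on $\mathcal C_i$. We claim that

$$s_i(x_i)\ge\gamma n^{-C}s_i(x').\tag{26}$$

If $\hat y_i(x_i)\ge\overline M$, then $\Delta(x_i)\ge\Delta(x')$. The criterion (5) is strictly increasing in $s$ and decreasing in $\Delta$, so $s_i(x_i)=s_i(x')$.

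Otherwise $\Delta(x_i)\ge\gamma$. Write $mEI=\tau_ks\,\Psi(\Delta/(\tau_ks))$, where $\Psi(t)=\mathbb E(Z-t)_+$ is positive and strictly decreasing. Since $mEI(x_i)\ge mEI(x')$ and $s_i(x_i)\le s_i(x')$,

$$\frac{\Delta(x_i)}{s_i(x_i)}\le\frac{\Delta(x')}{s_i(x')}.$$

Regularity gives $\Delta(x')\le n^C$, which proves (26).

Take $\eta=n^{-(d+1)\rho}\log^Cn$. By (23) and (25), $|G|\ge(1-\eta)n$. By (24)–(26),

$$-\sum_{i\in G}\log\frac{s_i(x_i)^2}{\lambda_i}\le Cn\log^3n+Cn^{1+1/d-a/(2d)}\le\eta n^{1+1/d}.$$

The points are almost surely distinct, so Lemma 1 applies and completes the proof. ∎

## Appendix D. Proofs of Lemma 3, Theorem 1 and Proposition 1

**Proof of Lemma 3.** Every iteration adds a point, so the design grows without bound. Among the first $N$ points, some region $D$ holds $n+1\ge N/K$. For large $N$ we have $N\le n^2$, so $E_n$ occurs for $D$.

Consider the moment just before its $(n+1)$th point was selected. Lemma 2, with the fixed radius $\min\{\delta_0/2,1\}$, gives $n_a(x_g)\ge cn$. The numerator of (4) is bounded, so $gEI(x_g)\le Ce^{-cn}$.

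Suppose that another region held $n'$ points at that moment. Let $x'$ be its point from Assumption 2(c). By (15), $\hat s_g(x')\ge c$. The truncated means are bounded, so $gEI(x')\ge ce^{-n'/v}$.

Either $x_g$ had just been chosen or the switching criterion had not been met. In both cases $gEI(x_g)\ge gEI(x')$, and hence $n'\ge cn-C$. This proves the first statement. As $K\ge2$, it also excludes an infinite Local Search Step. ∎

**Proof of Theorem 1.** By Lemma 3, eventually $E_n$ occurs in every region. By Lemmas 2 and 3, some design point of $D^*$ lies within $h_t=N_t^{-\rho}\log^CN_t$ of $x^*$. After the Allocation Step, (13) bounds the error of every sample mean by $\epsilon_t=C\sqrt{\log N_t/\kappa_{N_t}}$. Thus

$$-\epsilon_t\le\bar y_t^*-f^*\le\omega(h_t)+\epsilon_t,\qquad f(\hat x_t)-f^*\le\omega(h_t)+2\epsilon_t.$$

This proves (6). The other statements follow from Assumption 1 and $T_t\asymp N_t\kappa_{N_t}$. ∎

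**Proof of Proposition 1.** Write $\kappa=\kappa_N$, and choose $c_0>0$ with $3c_0^2=\frac12\min\{b,1\}$. Call a stream *low* if its partial sums are at most $-c_0\sqrt{\kappa\log N}$ at all lengths in $[\kappa,2\kappa]$.

It suffices that the sum at length $\kappa$ be at most $-2c_0\sqrt{\kappa\log N}$, and that it rise by at most $c_0\sqrt{\kappa\log N}$ during the next $\kappa$ terms. For large $N$ this has probability at least $N^{-3c_0^2}$.

By Lemma 3, the first $\lfloor cN\rfloor$ streams of $D_1$ are in use. A Chernoff bound shows that eventually at least $cN^{1-3c_0^2}$ of them are low. At most $B_0N/\kappa=O(N^{1-b})$ points have more than $2\kappa$ replications. So when $N=N_t$, some point with a low stream has between $\kappa$ and $2\kappa$ replications. Its sample mean gives the bound. ∎

## Appendix E. Proof of Theorem 2

**Accuracy of the model.** Let $D$ be well specified. We first show that eventually, whenever the design has $N$ points,

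$$\|\hat y-f\|_D+\|\nabla(\hat y-f)\|_D+\|s\|_D\le\epsilon_N:=\kappa_N^{-1/2}\log^CN.\tag{27}$$

The Student statistic $t_r$ of the first $r$ terms of a stream satisfies $\mathbb P(t_r^2>x)\le(1+x/(r-1))^{-(r-1)/2}$. Hence $\sum_{r\ge4}\mathbb E(t_r^2-6\log r)_+<\infty$. The strong law of large numbers, applied across streams, gives

$$\sum_j\frac{(\bar y_j-f(x_j))^2}{v_j}\le CN\log N.\tag{28}$$

Let $g_0$ be the function admissible in (2) that interpolates $f$ on $\mathcal Z$. Then $\|g_0-\mu\|_\theta\le C$. Both $f$ and $g_0$ are Lipschitz, so (15) gives $(f-g_0)^2\le C\Lambda$. Evaluating (2) at $g_0$ and using (28) yields $\|g-\mu\|^2\le CN\log N$.

Put $L=\lceil\log N\rceil$, so that $L^{-L/3}$ decays faster than every power of $N$. The product of $w$ and the Taylor polynomial of $e^{|x|^2/2}$ of degree $L$ has squared norm at most $(L+1)^d$. It approximates the constant one on $D$, in value and gradient, to within $L^{-L/3}$. Thus $f-g$ has an approximation in $H$ with squared norm at most $CN\log N$ and error $O(L^{-L/3})$. Evaluating (3) at this approximation and using (13) and (28), we obtain

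$$\sum_{x_j\in D}\frac{(\hat y(x_j)-f(x_j))^2}{v_j}\le CN\log N.\tag{29}$$

Only one region grows during an iteration. By Lemma 3, the last completed iteration therefore ended with at least $cN$ points. These points have $v_j\le C\log N/\kappa_N$. By Lemma 2, every ball of radius $h=\log^{-3}N$ centered in $D$ contains at least $N/\log^CN$ of those belonging to $D$. By (29), one of them satisfies $|\hat y-f|\le\kappa_N^{-1/2}\log^CN$.

By (9) and the approximation of constants, $\hat y-f$ equals some $wp$ with $\deg p\le L$, up to an error whose value and gradient decay faster than every power of $N$. Markov's inequality gives

$$\|p\|_D\le\kappa_N^{-1/2}\log^CN+CL^2h\|p\|_D.$$

Since $L^2h\to0$, this bounds $p$, and a second use of Markov's inequality bounds $\nabla p$. The same argument applies to any unit vector of $H$ that vanishes on the design, and so it bounds $s$. This proves (27).

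**Part (a).** Let $D^*$ hold $n\ge cN$ points. By Assumption 3, the sets $\mathcal C_i$ with $n/2\le i\le n$ all miss the ball about $x^*$ of radius $(n^{-1-a}\log^2n)^{1/d}$ with probability at most $e^{-c\log^2n}$. So eventually one of them contains a point $x'$ of this ball.

At that step, $(-\Delta)_+\le mEI\le(-\Delta)_++\tau_ks$ and (27) give

$$\min\{y_{\min,i},[\hat y_i(x_i)]\}\le[\hat y_i(x')]+C\epsilon_N.$$

Truncation does not increase the prediction error. Hence $\min_{j\le i}f(x_j)\le f(x')+C\epsilon_N$, and we conclude as in Theorem 1.

**Part (b).** Lemma 3 gives $N_{t+1}\le CN_t$ eventually. The last completed iteration therefore has $N\asymp(T/\log T)^{1/(1+b)}$ points.

Let $\tilde x$ minimize the predictor. By (27) and quadratic growth, $\tilde x\to x^*$, so eventually its region contains $x^*$. Convexity of that region and the gradient bound in (27) give

$$c|\tilde x-x^*|^2\le f(\tilde x)-f^*\le\epsilon_N|\tilde x-x^*|.$$

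Thus $f(\tilde x)-f^*\le C\epsilon_N^2=\tilde O(T^{-b/(1+b)})=o(T^{-1/2})$. Given $\tilde x$, the remaining $T(1-o(1))$ replications are independent normal variables with mean $f(\tilde x)$ and variance bounded away from zero. Their Student statistic converges to $\mathcal N(0,1)$, and Slutsky's theorem completes the proof. ∎
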